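\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand\R{\mathbb{R}}
\newcommand\Z{\mathbb{Z}}
\newcommand\Prob{\mathbb{P}}
\newcommand\Exp{\mathbb{E}}
\newcommand\Cb{\mathbb{C}}
\newcommand\Gb{\mathbb{G}}
\newcommand\ind{\mathbf{1}}
\newcommand\eps{\varepsilon}
\newcommand\weak{\rightsquigarrow}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{The empirical copula process under critical and supercritical weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
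\maketitle

\begin{abstract}
The empirical copula process is known to converge weakly after division by $g^\omega$, where $g$ is a boundary weight and $\omega<1/2$. We ask what happens for $\omega\ge1/2$. For independent observations in any dimension, we prove a weighted inequality with Gaussian tails, which has no counterpart for the ordinary empirical process, and we show that the weighted supremum is of exact order $\sqrt{\log\log n}$ at $\omega=1/2$. For bivariate mixing time series, we find the limit law of the supremum for every $\omega\ge1/2$, provided that the copula flattens out at the weighted edges and that extremes do not cluster there. In contrast to the case $\omega<1/2$, this law depends neither on the copula nor on the serial dependence, and it is unaffected by estimated parameters. Applications include a Hoeffding inequality for rank statistics with heavy-tailed scores and a test of independence that attains the exact minimax constant.
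\end{abstract}

\section{Introduction}\label{sec:intro}

Weighted supremum distances magnify an empirical process in the regions where it is small. For the uniform empirical process of an i.i.d.\ sample, the effect of dividing by $\{t(1-t)\}^\omega$ is well understood. If $\omega<1/2$, weak convergence is preserved \citep{SW86}. If $\omega=1/2$, the supremum grows like $\sqrt{2\log\log n}$ and has a Gumbel limit, as \citet{J79} and \citet{E79} deduced from the theorem of \citet{DE56}; see \citet{E96} for higher dimensions. If $\omega>1/2$, the supremum is governed by the Poisson process of the extreme observations \citep{M83}.

For the empirical copula process $\hat\Cb_n=\sqrt n(\hat C_n-C)$, only the first regime seems to have been described. \citet{BBV17} proved that $\hat\Cb_n/g^\omega$ converges for $\omega<1/2$, for smooth copulas and exponentially mixing observations. In dimension two, their weight is
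\[
g(u,v)=\min(u,v,1-u,1-v).
\]
The result has been carried over to the empirical beta copula \citep{BS18} and to subsampling \citep{KS19}, with the same range of $\omega$. \citet{CL19} use a square-root weight to test independence, and prove consistency for a supremum over a trimmed square. The finite-sample bounds we know of are unweighted \citep{BP24} or concern a single tail threshold \citep{GSC15}.

This paper asks what happens for $\omega\ge1/2$. The form of $g$ suggests that the answer is not a copy of the classical one. Indeed, $g(u,v)$ is the difference between the upper and the lower Fr\'echet--Hoeffding bound, so that $|\hat C_n-C|\le g$ on the grid of ranks. The number of pseudo-observations near an edge is not random, and the Poisson fluctuations of that number have disappeared. We obtain three results.

The first is a weighted inequality of Dvoretzky--Kiefer--Wolfowitz type for i.i.d.\ samples in any dimension. It gives Gaussian tails for all sample sizes and all deviations. For the ordinary empirical process, a weighted inequality of this kind is false, so here the use of ranks is a gain. The second result shows that, for every copula admitted by \citet{BBV17}, the supremum $T_n$ of $|\hat\Cb_n|/\sqrt g$ is of exact order $\sqrt{\log\log n}$, and it expresses the constant through the boundary behavior of $C$.

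The third result concerns bivariate time series. For $\omega<1/2$, the limit law depends on $C$ and on the dependence at all lags. For $\omega\ge1/2$, both drop out, under two conditions on the behavior at the edges. For instance, for every monotone transformation of a stationary Gaussian vector autoregression,
\[
\Prob\bigl(2T_n^2-\log\log n-\log\log\log n\le y\bigr)\to\exp(-8e^{-y}).
\]
For $\omega>1/2$, the limit is the maximum of four independent sequential Kolmogorov--Smirnov statistics, one for each edge. Tail dependent families such as those of Clayton and Gumbel are covered by weighting only two of the edges.

This yields confidence bands and goodness-of-fit tests with asymptotically known critical values. Tests based on $\hat C_n$ usually need resampling \citep{GRB09}, and earlier distribution-free proposals for i.i.d.\ data rely on kernel smoothing \citep{F05} or on a transformation with parametric margins \citep{CEL20}. We also obtain Gaussian concentration for the rank statistics with unbounded scores studied by \citet{BBV17}.

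Several of our tools are classical: dyadic peeling for ratio-type processes \citep{GK06}, partial sums of concomitants \citep{B74}, and the Lindeberg method for mixing sequences \citep{R95}. For i.i.d.\ observations with independent components, $\hat\Cb_n$ is the sequential empirical process of change-point analysis \citep[see][]{HS07}, and we make no claim of novelty for that special case.

Section~\ref{sec:main} states the main results and Section~\ref{sec:app} the applications. The proofs are in Section~\ref{sec:proofs}. They use three auxiliary lemmas, which are collected in Section~\ref{sec:aux}.

\section{Weighted suprema of empirical copula processes}\label{sec:main}

Let $(\bm X_i)_{i\in\Z}$ be a strictly stationary sequence in $\R^d$, $d\ge2$, with continuous marginal c.d.f.s $F_1,\dots,F_d$ and copula $C$. Put $U_{ij}=F_j(X_{ij})$, so that $\bm U_i\sim C$. Let $R_{ij}$ be the rank of $U_{ij}$ among $U_{1j},\dots,U_{nj}$. Ties can occur only under serial dependence, and may be broken in any way. Define
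\[
\hat C_n(\bm u)=\frac1n\sum_{i=1}^n\ind\Bigl(\frac{\bm R_i}{n+1}\le\bm u\Bigr),\qquad \hat\Cb_n=\sqrt n(\hat C_n-C).
\]
The weight of \citet{BBV17} is a power of
\[
g(\bm u)=\min\Bigl\{\min_i u_i,\ \min_i\max_{j\ne i}(1-u_j)\Bigr\}\in[0,1/2].
\]
We work on the grid $I_n=\{\bm u\in\{1/n,2/n,\dots,1\}^d:g(\bm u)>0\}$, on which the margins of $\hat C_n$ are exactly uniform, and study
\[
T_{n,\omega}=\max_{\bm u\in I_n}\frac{|\hat\Cb_n(\bm u)|}{g(\bm u)^\omega}.
\]
Our smoothness assumption is that of \citet{S12} and \citet{BBV17}. Dots denote partial derivatives, and $V_j=\{\bm u\in[0,1]^d:0<u_j<1\}$.

\begin{condition}\label{c:smooth}
For all $j,k$, the derivative $\dot C_j$ exists and is continuous on $V_j$, and $\ddot C_{jk}$ exists and is continuous on $V_j\cap V_k$. For some $K\ge1$,
\[
|\ddot C_{jk}(\bm u)|\le K/\max\{u_j(1-u_j),\,u_k(1-u_k)\},\qquad \bm u\in V_j\cap V_k.
\]
\end{condition}

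For $1/n\le t\le1$, let $\lambda_n(t)=\log\log\{e^2\min(1/t,\,nt)\}$.

\begin{theorem}[Weighted Gaussian tail inequality]\label{t:dkw}
Suppose that the observations are i.i.d.\ and that Condition~\ref{c:smooth} holds. There is a constant $A$, depending only on $d$ and $K$, such that for all $n\ge2$ and $x\ge1$,
\[
\Prob\Bigl(\hat\Cb_n(\bm u)^2>A\,g(\bm u)\bigl\{x+\lambda_n(g(\bm u))\bigr\}\text{ for some }\bm u\in I_n\Bigr)\le e^{-x}.
\]
For a single point $\bm u\in I_n$, the bound holds without the term $\lambda_n$.
\end{theorem}

Any positive power of $1/t$ or of $nt$ absorbs $\lambda_n(t)$. Hence, for $\omega\ne1/2$ and with $A$ depending also on $\omega$,
\begin{equation}\label{eq:subg}
\Prob\bigl(T_{n,\omega}>z\,n^{(\omega-1/2)_+}\bigr)\le3e^{-z^2/A},\qquad z>0,\ n\ge2.
\end{equation}
The uniform empirical process violates \eqref{eq:subg} for every $\omega\in(0,1/2)$, even on the grid. With probability at least $k^{-k}/e$, exactly $k=\lceil n^{1-\omega}\rceil$ observations fall into $[0,1/n]$. This produces a weighted deviation of order $\sqrt n$ with probability $e^{-o(n)}$.

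We turn to the critical exponent. Let
\[
f_{\bm u}(\bm x)=\ind(\bm x\le\bm u)-\sum_{j:\,0<u_j<1}\dot C_j(\bm u)\ind(x_j\le u_j),\qquad \sigma^2(\bm u)=\Var f_{\bm u}(\bm U_1).
\]
For i.i.d.\ data, $\sigma^2(\bm u)$ is the asymptotic variance of $\hat\Cb_n(\bm u)$. Put
\[
s^+=\limsup_{g(\bm u)\downarrow0}\frac{\sigma(\bm u)}{\sqrt{g(\bm u)}},\qquad
s^-=\lim_{M\to\infty}\liminf_{t\downarrow0}\sup_{t\le g(\bm u)\le Mt}\frac{\sigma(\bm u)}{\sqrt{g(\bm u)}}.
\]

\begin{theorem}[Growth at the critical exponent]\label{t:growth}
Suppose that the observations are i.i.d.\ and that Condition~\ref{c:smooth} holds. Then $0<s^-\le s^+<\infty$ and, for every $\eta>0$,
\[
\Prob\Bigl(s^--\eta\le\frac{T_{n,1/2}}{\sqrt{2\log\log n}}\le s^++\eta\Bigr)\to1.
\]
Suppose in addition that $d=2$ and that the tail copula $\lim_{t\downarrow0}C(tx,ty)/t$, $x,y>0$, exists for $C$ and for its reflections to the other three corners. Then $s^+\le1$.
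\end{theorem}

Thus there is no copula satisfying Condition~\ref{c:smooth} for which weighted weak convergence extends to $\omega=1/2$. For the independence copula, $\sigma^2=C(1-C)-C^2\sum_j(1-u_j)/u_j$, which gives $s^-=s^+=\sqrt{d-1}/2$.

For the limit laws, let $d=2$. Given an edge $e$ of the unit square, let $W_i^e$ be the distance from $\bm U_i$ to $e$, and let $Y_i^e$ be the coordinate of $\bm U_i$ along $e$. The c.d.f.\ $C^e$ of $(W_i^e,Y_i^e)$ is a copula, and it inherits Condition~\ref{c:smooth} from $C$. Fix a nonempty set $E$ of edges, let $g_E(\bm u)$ be the distance from $\bm u$ to their union, and put
\[
T^E_{n,\omega}=\max_{\bm u\in I_n}\frac{|\hat\Cb_n(\bm u)|}{g_E(\bm u)^\omega}.
\]
If $E$ consists of all four edges, then $g_E=g$. We need two conditions.

\begin{condition}[Flat edges]\label{c:flat}
With $p^e(t,v)=C^e(t,v)/t$,
\[
\kappa(t):=\max_{e\in E}\ \sup_{0<w\le t,\ 0\le v\le1}|\dot C_1^e(w,v)-p^e(w,v)|\to0,\qquad t\downarrow0.
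\]
\end{condition}

In words, conditioning on $W^e=t$ and on $W^e\le t$ become equivalent. The difference $\dot C_1^e(t,v)-p^e(t,v)$ is the average of $w\,\ddot C^e_{11}(w,v)$ over $w\in(0,t)$. It is therefore enough that this expression, which is bounded near $w=0$ under Condition~\ref{c:smooth}, tends to zero uniformly in $v$.

\begin{condition}[No joint extremes]\label{c:joint}
There is $\delta\in(0,1]$ such that, for all $e,e'\in E$, $k\ge1$ and $t\in(0,1]$,
\[
\Prob\{W_0^e\le t,\ \min(Y_0^e,1-Y_0^e)\le t\}\le Kt^{1+\delta},\qquad
\Prob(W_0^e\le t,\ W_k^{e'}\le t)\le Kt^{1+\delta}.
\]
\end{condition}

This is asymptotic independence at a polynomial rate, as in \citet{LT96}. The second inequality always holds for i.i.d.\ data. Finally, let $\xi_1,\xi_2,\dots$ be independent and uniform on $[0,1]$, and define
\[
\Xi_k=\sup_{0\le p\le1}\Bigl|\sum_{r=1}^k\ind(\xi_r\le p)-kp\Bigr|,\qquad k\ge1.
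\]
Let $(\Xi_k^e)_{k\ge1}$, $e\in E$, be independent copies of this sequence.

\begin{theorem}[Distribution-free limits]\label{t:limit}
Let $d=2$, and suppose that the strong mixing coefficients of $(\bm X_i)$ satisfy $\alpha(k)=O(a^k)$ for some $a\in(0,1)$. Assume Conditions~\ref{c:smooth}, \ref{c:flat} and \ref{c:joint}.
\begin{enumerate}
\item[(i)] If $\kappa(t)=o\{(\log\log(1/t))^{-2}\}$, then for all $y\in\R$,
\[
\Prob\bigl\{2(T^E_{n,1/2})^2-\log\log n-\log\log\log n\le y\bigr\}\to\exp(-2|E|e^{-y}).
\]
\item[(ii)] For every $\omega>1/2$,
\[
n^{1/2-\omega}\,T^E_{n,\omega}\weak\max_{e\in E}\ \sup_{k\ge1}\ k^{-\omega}\,\Xi^e_k.
\]
\end{enumerate}
\end{theorem}

\begin{example}\label{ex:families}
For i.i.d.\ data, all assumptions of Theorem~\ref{t:limit} hold in the following cases. Condition~\ref{c:smooth} is obvious in (a); for (b) and (c), see \citet{S12} and \citet{BP24}.

(a) Let $C$ be twice continuously differentiable on $[0,1]^2$, like the Frank, Plackett and Farlie--Gumbel--Morgenstern copulas. For any $E$, we have $\kappa(t)=O(t)$ and may take $\delta=1$.

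(b) Let $C$ be a nonsingular Gaussian copula, and let $\Phi$ be the standard normal c.d.f. Then $t|\ddot C^e_{11}(t,v)|=O\{t/\Phi'(\Phi^{-1}(t))\}$, so that $\kappa(t)=O(|\log t|^{-1/2})$ for any $E$. Two standard normal variables with correlation $r$ are both below $x$ with probability at most $\Phi(x\sqrt{2/(1+r)})$, which gives Condition~\ref{c:joint}. The same bound applies across lags. The theorem therefore covers strictly monotone marginal transformations of causal Gaussian vector autoregressions with nonsingular innovations.

(c) For the Clayton copula with positive parameter, take the two upper edges. Near $u=1$, both $\ddot C_{11}$ and $\ddot C_{12}$ are bounded, so $\kappa(t)=O(t)$ and $\delta=1$. For the Gumbel copula with parameter $\theta$, take the two lower edges. Writing $C(t,v)/t=e^{-z}$, we have $\dot C_1(t,v)=e^{-z}(1+z/|\log t|)^{1-\theta}$, whence $\kappa(t)\le(\theta-1)/|\log t|$. The first probability in Condition~\ref{c:joint} is at most $t^{2^{1/\theta}}+t^2$.
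\end{example}

\begin{remark}\label{r:needed}
Neither of the two new conditions can be dropped, although we do not claim that the rates required are the weakest possible.

(a) The copula $C(u,v)=uv+\frac12u(1-u)v(1-v)\sin(\log u)$ has a bounded density, and an i.i.d.\ sample from it satisfies Conditions~\ref{c:smooth} and \ref{c:joint}. Along $u=e^{-2\pi k}$, $v=1/2$, we have $C/u=1/2$ and $\dot C_1\to5/8$, so that $\sigma^2/u\to1/4+1/64$. Hence $s^->1/2$, and conclusion (i) fails by Theorem~\ref{t:growth}.

(b) Take i.i.d.\ vectors with independent components, repeat each of them $m$ or $m+1$ times at random, and pass to the stationary version. This sequence is exponentially mixing and has flat edges. If ties are broken by time, then with probability tending to one the $m$ points of smallest first rank have consecutive second ranks. It follows that $n^{1/2-\omega}T_{n,\omega}\ge m^{1-\omega}/2-o_P(1)$. For $\omega<1$ and large $m$, conclusion (ii) fails.
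\end{remark}

\section{Applications}\label{sec:app}

\subsection{Concentration of bivariate rank statistics}

Let $J:(0,1)^2\to\R$ be right-continuous and locally of bounded Hardy--Krause variation, and put
\[
R_n(J)=\frac1n\sum_{i=1}^nJ\Bigl(\frac{R_{i1}}{n+1},\frac{R_{i2}}{n+1}\Bigr),\qquad \|J\|_\omega=\int_{(0,1)^2}g^\omega\,|\mathrm dJ|.
\]
Finiteness of $\|J\|_\omega$ for some $\omega<1/2$ is the main assumption on the score in the central limit theorem of \citet[Theorem~3.3]{BBV17}. It also implies an inequality of Hoeffding type.

\begin{corollary}\label{cor:rank}
Under the assumptions of Theorem~\ref{t:dkw} with $d=2$, and for $\omega\in(0,1/2)$, there is $A=A(K,\omega)$ such that
\[
\Prob\bigl\{\sqrt n\,|R_n(J)-\Exp R_n(J)|>z\|J\|_\omega\bigr\}\le Ae^{-z^2/A},\qquad z>0,\ n\ge2.
\]
\end{corollary}

This covers the van der Waerden score $\Phi^{-1}(u)\Phi^{-1}(v)$. It also covers $J(u,v)=u^{-2/5}(v-1/2)$. Under independence, the average of the $J(\bm U_i)$ for this score does not even have a third moment.

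\subsection{Confidence bands and goodness-of-fit tests}

Given $\beta\in(0,1)$, choose $y$ with $\exp(-2|E|e^{-y})=1-\beta$, and define $z_n>0$ by $2z_n^2=\log\log n+\log\log\log n+y$. Under the assumptions of Theorem~\ref{t:limit}(i), the band $\hat C_n\pm z_n\sqrt{g_E/n}$ contains $C$ on $I_n$ with probability tending to $1-\beta$. It involves no estimate of a derivative or of a long-run variance. As with other limits of Darling--Erd\H os type, the convergence should be expected to be slow. The same critical values serve for composite hypotheses.

\begin{corollary}\label{cor:gof}
Let $\tilde C_n$ be random functions such that, for some $\gamma>0$, $\max_{I_n}\sqrt n\,|\tilde C_n-C|/g_E^{1/2+\gamma}=O_P(1)$. Then Theorem~\ref{t:limit} remains true when $\hat\Cb_n$ is replaced by $\sqrt n(\hat C_n-\tilde C_n)$.
\end{corollary}

The assumption holds for $\tilde C_n=C_{\hat\theta_n}$ if $\hat\theta_n$ is $\sqrt n$-consistent and $\partial C_\theta/\partial\theta=O(g_E^{1/2+\gamma})$ uniformly near the true parameter. For the Gaussian family, this derivative is the bivariate normal density at $(\Phi^{-1}(u),\Phi^{-1}(v))$, which is $O(g^{3/4})$.

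The resulting tests lose a factor $\sqrt{\log\log n}$ against the parametric rate. In the metric with weight $\sqrt g$, neither this factor nor its constant can be improved. Let $\Pi(u,v)=uv$. For fixed $K\ge1$, let $\mathcal C_n(b)$ be the set of bivariate copulas that satisfy Condition~\ref{c:smooth} and
\[
\sup_{(0,1)^2}\frac{|C-\Pi|}{\sqrt g}\ge b\sqrt{\frac{\log\log n}{2n}}.
\]

\begin{theorem}[Exact minimax constant]\label{t:minimax}
Let the observations be i.i.d. If $b>1$, the test that rejects $C=\Pi$ when $\max_{I_n}\sqrt{n/g}\,|\hat C_n-\Pi|>z_n$, with $|E|=4$, has power tending to one uniformly over $\mathcal C_n(b)$. If $0<b<1$, then all tests $\phi_n=\phi_n(\bm U_1,\dots,\bm U_n)$ satisfy
\[
\limsup_{n\to\infty}\Bigl\{\inf_{C\in\mathcal C_n(b)}\Exp_C\phi_n-\Exp_\Pi\phi_n\Bigr\}\le0.
\]
\end{theorem}

The lower bound applies even to tests that know the marginal distributions.

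\section{Proofs}\label{sec:proofs}

Write $\bar x=\min(x,1-x)$. Let $P$ be the law of $\bm U_1$, $P_n$ the empirical measure of $\bm U_1,\dots,\bm U_n$, $\alpha_n=\sqrt n(P_n-P)$ and $\alpha_{nj}(w)=\alpha_n(\{\bm x:x_j\le w\})$. A box is a product of intervals of any type. We abbreviate ``with probability tending to one'' by w.h.p. Put
\[
L=\log n,\qquad \ell=\log\log n,\qquad h=\exp(L^\eps),
\]
where $\eps\in(0,1)$ is fixed and will be chosen small. Thus $h$ grows faster than every power of $L$ and more slowly than every power of $n$. The letter $A$ denotes positive constants, which may change from line to line. They may depend on $d$, $K$, $\delta$, $\omega$ and the mixing rate, but not on $n$ or $\eps$.

We use the following consequence of the inequality of \citet{B02}. Let the observations be i.i.d., let $\mathcal F$ be a countable class with $|f-Pf|\le b$ and $\Var f\le s^2$ for all $f\in\mathcal F$, and let $Z=\sup_{\mathcal F}|\alpha_n(f)|$. Then
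\begin{equation}\label{eq:bousquet}
\Prob\bigl(Z>2\,\Exp Z+s\sqrt{2x}+2bx/\sqrt n\bigr)\le e^{-x},\qquad x>0.
\end{equation}

\subsection{Proof of Theorem~\ref{t:dkw}}

Let $\mathcal B$ be the class of all boxes and all differences of two boxes. For $t>0$, let $S_t=\{\bm x\in[0,1]^d:\min_j\bar x_j\le t\}$, so that $P(S_t)\le2dt$, and put
\[
Z_n(t)=\sup_{B\in\mathcal B,\,B\subset S_t}|P_n(B)-P(B)|,\qquad \rho_n(t)=\sup_{t'\ge t}Z_n(t')/t'.
\]
The proof rests on a deterministic inequality. The minimum with $1$ in it is what removes the Poisson tail.

\begin{lemma}\label{l:det}
Under the assumptions of Theorem~\ref{t:dkw}, almost surely,
\[
|\hat C_n(\bm u)-C(\bm u)|\le A\,g(\bm u)\min\{1,\rho_n(g(\bm u))\},\qquad\bm u\in I_n.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{t:dkw}]
The sets $B\cap S_t$, $B\in\mathcal B$, form a pointwise measurable VC class with envelope $\ind_{S_t}$ and with index bounded in terms of $d$. Hence the expected supremum of $|P_n-P|$ over this class is at most $A\sqrt{t/n}$ \citep[Theorem~2.14.1]{VW96}. Let $y\ge1$. Apply \eqref{eq:bousquet} at the scales $2^kt$, $k\ge1$, with $x=y+k$. Since $\rho_n(t)\le\sup_{k\ge1}Z_n(2^kt)/(2^{k-1}t)$, we obtain
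\begin{equation}\label{eq:rho}
\Prob\Bigl\{\rho_n(t)>A\Bigl(\sqrt{\frac y{nt}}+\frac y{nt}\Bigr)\Bigr\}\le e^{-y}.
\end{equation}
Outside this event, $\min\{1,\rho_n(t)\}\le A\sqrt{y/(nt)}$. As $\rho_n$ is nonincreasing, Lemma~\ref{l:det} then gives $\hat\Cb_n(\bm u)^2\le Ag(\bm u)y$ for all $\bm u\in I_n$ with $t\le g(\bm u)<2t$. This proves the assertion for a single point.

For the uniform assertion, use $t_k=2^k/n\le1/2$, $k\ge0$, and $y=x+2\lambda_n(t_k)+1$. The exceptional probabilities add up to at most $2e^{-x-1}\sum_{i\ge0}(2+i\log2)^{-2}\le e^{-x}$, and $\lambda_n$ varies by less than $1$ on $[t_k,2t_k]$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:det}]
Let $t=g(\bm u)$. For some $i$, either $t=u_i$ or $t=\max_{j\ne i}(1-u_j)$. For $\bm w\in[0,1]^d$, define in these two cases, respectively,
\begin{align*}
\tau(\bm w)&=w_i,& B_{\bm w}&=[\bm0,\bm w],\\
\tau(\bm w)&=\max_{j\ne i}(1-w_j),& B_{\bm w}&=\{\bm x:x_i\le w_i\}\setminus[\bm0,\bm w].
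\end{align*}
Then $B_{\bm w}\in\mathcal B$ and $B_{\bm w}\subset S_{\tau(\bm w)}$. The function $H(\bm w)=P(B_{\bm w})$ equals $C(\bm w)$ or $w_i-C(\bm w)$, and
\[
|\dot H_j(\bm w)|\le\min\{1,A\tau(\bm w)/\bar w_j\},\qquad\bm w\in V_j.
\]
Indeed, $|\dot H_j|\le1$, which suffices if $w_j$ enters the definition of $\tau$. Otherwise, integrate the bound $|\ddot H_{jk}|\le2K/\bar w_j$ starting from the set $\{\tau=0\}$, on which $\dot H_j$ vanishes. Now let $m_j=\max(t,\bar u_j)$ and
\[
Q(\vartheta)=\{\bm w\in[0,1]^d:|w_j-u_j|\le2\vartheta m_j\text{ for all }j\}.
\]
It follows that
\begin{equation}\label{eq:Q}
\tau\le2t\quad\text{and}\quad|\dot H_j|\le At/m_j\qquad\text{on }Q(1/4).
\end{equation}

Let $u_j^*$ be the order statistic of rank $nu_j$ among $U_{1j},\dots,U_{nj}$ if $u_j<1$, and let $u_j^*=1$ otherwise. There are no ties, so the $j$th marginal empirical c.d.f.\ satisfies $G_{nj}(u_j^*)=u_j$. Therefore
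\begin{equation}\label{eq:rep}
\hat C_n(\bm u)-C(\bm u)=\pm\{P_n(B_{\bm u^*})-H(\bm u)\}.
\end{equation}
Both terms in the braces lie in $[0,dt]$. This proves the lemma if $\rho:=\rho_n(t)>1/4$.

Let $\rho\le1/4$. If $|w-u_j|\le m_j$, then $\bar w\le2m_j$, so that $|G_{nj}(w)-w|\le Z_n(2m_j)\le2\rho m_j$. Monotonicity of $G_{nj}$ gives $|u_j^*-u_j|\le2\rho m_j$, that is, $\bm u^*\in Q(\rho)$. By \eqref{eq:Q}, we conclude that $|H(\bm u^*)-H(\bm u)|\le A\rho t$ and $|P_n(B_{\bm u^*})-H(\bm u^*)|\le Z_n(2t)\le2\rho t$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:growth}}

We keep the notation of the last proof and use the following linearization.

\begin{lemma}\label{l:lin}
Under the assumptions of Theorem~\ref{t:growth}, $|\hat\Cb_n(\bm u)-\alpha_n(f_{\bm u'})|/\sqrt{g(\bm u)}=o_P(1)$, uniformly over $\bm u\in I_n$ with $g(\bm u)\ge h/n$ and $\bm u'\in[0,1]^d$ with $\|\bm u'-\bm u\|_\infty\le1/n$.
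\end{lemma}

\begin{proof}[Proof of Theorem~\ref{t:growth}]
Let $g(\bm u)=t>0$; the bound \eqref{eq:Q} does not require $\bm u\in I_n$. Up to its sign and an additive constant, $f_{\bm u}$ equals $\ind_{B_{\bm u}}-\sum_j\dot H_j(\bm u)\ind(x_j\le u_j)$. If $u_j>1/2$, we replace $\ind(x_j\le u_j)$ by $-\ind(x_j>u_j)$, which changes only the constant. For this version, \eqref{eq:Q} gives
\begin{equation}\label{eq:env}
|f_{\bm u}(\bm x)|\le A\min\bigl(1,t/\min_j\bar x_j\bigr),\qquad|\alpha_n(f_{\bm u})|\le At\sqrt n\,\rho_n(t).
\end{equation}
Since $P(S_r)\le2dr$, integration of the first bound yields
\begin{equation}\label{eq:cov}
Pf_{\bm u}^2\le At,\qquad|\Cov(f_{\bm u},f_{\bm u'})|\le At\{1+\log(t'/t)\}\quad\text{if }t'=g(\bm u')\ge t.
\end{equation}
In particular, $s^+<\infty$.

\medskip\noindent
\emph{Upper bound.} For $t\notin[h/n,1/h]$ we have $\lambda_n(t)\le\eps\ell+2$. By Theorem~\ref{t:dkw} with $x=\eps\ell$, the points with $g(\bm u)\notin[h/n,1/h]$ contribute at most $A\sqrt{\eps\ell}$ to $T_{n,1/2}$, w.h.p. Choose $\eps$ so small that $A\sqrt\eps\le s^+$. At the other points, Lemma~\ref{l:lin} allows us to replace $\hat\Cb_n(\bm u)$ by $\alpha_n(f_{\bm u})$. Split these points into at most $2L$ shells $\{t\le g<2t\}$ with $t\ge h/n$. On each shell, the functions $f_{\bm u}/\sqrt{g(\bm u)}$ are bounded by $A\sqrt{n/h}$ and have standard deviation at most $s^++o(1)$. By \eqref{eq:rho} and \eqref{eq:env}, the expected supremum of $|\alpha_n|$ over them is at most $A$. Now apply \eqref{eq:bousquet} to each shell with $x=\ell+\sqrt\ell$, and add up the probabilities.

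\medskip\noindent
\emph{Lower bound.} Consider the $q\sim L/(4\ell)$ numbers $t_k=L^{-k}$ in $[n^{-1/2},n^{-1/4}]$. For a suitable fixed $M$ and all large $n$, there are points $\bm u_k$ with $t_k\le g(\bm u_k)\le Mt_k$ such that $\phi_k=f_{\bm u_k}/\sqrt{g(\bm u_k)}$ has standard deviation at least $s^--\eta/3$. By \eqref{eq:cov}, the covariances of distinct $\phi_k$ tend to zero uniformly. Let $\bm N$ be a centered Gaussian vector with the same covariance matrix. By Slepian's inequality, $\max_k|N_k|\ge(s^--\eta/2)\sqrt{2\log q}$ w.h.p., and $\log q\sim\ell$. Lemma~\ref{l:clt} transfers this bound to $\max_k|\alpha_n(\phi_k)|$, and Lemma~\ref{l:lin} transfers it to $T_{n,1/2}$.

\medskip\noindent
\emph{Proof of $s^->0$.} Setting $u_3=\dots=u_d=1$, we may assume that $d=2$. For small $u$, choose $v$ with $\dot C_1(u,v)=1/2$. By Condition~\ref{c:smooth}, there is $c=c(K)>0$ such that $\dot C_1(\cdot,v)\in[1/4,3/4]$ on $[u-cu,u+cu]$. Each of the four quadrants with vertex $(u,v)$ therefore has probability at least $cu/4$, and $cu/4\le g(u,v)\le u$. The centered version of $f_{(u,v)}$ is constant on each quadrant, and the alternating sum of its four values is $1$. One of them has modulus at least $1/4$, so $\sigma^2(u,v)\ge cu/64$.

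\medskip\noindent
\emph{Proof of $s^+\le1$.} Take a sequence $(u,v)$ along which $s^+$ is attained. Both $\sigma$ and $g$ are invariant under the symmetries of the square. We may thus assume that $u\le v\le1/2$ and $v/u\to y\in[1,\infty]$. If $y=\infty$, the term $\dot C_2\ind(x_2\le v)$ has second moment at most $Au^2/v=o(u)$, and the rest of $f_{(u,v)}$ is bounded in modulus by $\ind(x_1\le u)$.

Let $y<\infty$. The functions $C(u\,\cdot,u\,\cdot)/u$ have locally uniformly bounded second derivatives on $(0,\infty)^2$. They converge, together with their gradients, locally uniformly to the tail copula, which is homogeneous of degree one. Euler's identity gives $u\dot C_1+v\dot C_2=C+o(u)$ at $(u,v)$. Up to an error of $L^2(P)$-norm $o(\sqrt u)$, the function $f_{(u,v)}$ is hence a convex combination of
\[
\ind_{[0,u]\times[0,v]}-\frac{C(u,v)}u\ind(x_1\le u)\quad\text{and}\quad\ind_{[0,u]\times[0,v]}-\frac{C(u,v)}v\ind(x_2\le v).
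\]
Both have second moment at most $C(u,v)\le u$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:lin}]
Let $\vartheta=h^{-1/3}$. By \eqref{eq:rho}, $\rho_n(h/n)\le\vartheta$ w.h.p. Rounding corners to the grid covers $\mathcal B$ by at most $n^A$ brackets of probability at most $A/n$. Bernstein's inequality then shows that, w.h.p.,
\begin{equation}\label{eq:bern}
|\alpha_n(B)|\le A\{\sqrt{P(B)L}+L/\sqrt n\}\qquad\text{for all }B\in\mathcal B.
\end{equation}
Assume both events. With $t=g(\bm u)$, put $r=\vartheta^{1/4}\sqrt{tL}+L/\sqrt n$, which is $o(\sqrt t)$ uniformly in $t\ge h/n$. Both $\bm u^*$ and $\bm u'$ lie in $Q(\vartheta)$, and $\sqrt n(u_j^*-u_j)=-\alpha_{nj}(u_j^*)$. By \eqref{eq:rep} and the mean value theorem, there is $\bm w\in Q(\vartheta)$ with
\begin{align*}
\pm\hat\Cb_n(\bm u)&=\alpha_n(B_{\bm u^*})-\sum\nolimits_j\dot H_j(\bm w)\alpha_{nj}(u_j^*),\\
\pm\alpha_n(f_{\bm u'})&=\alpha_n(B_{\bm u'})-\sum\nolimits_j\dot H_j(\bm u')\alpha_{nj}(u_j').
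\end{align*}
The two signs agree, and terms containing $\alpha_{nj}(1)$ are zero. We compare the right-hand sides term by term.

Move from $\bm u^*$ to $\bm u'$ one coordinate at a time. Each step adds or removes a set in $\mathcal B$, of probability at most $A\vartheta t$ by \eqref{eq:Q}. By \eqref{eq:bern}, the first terms differ by at most $Ar$. If $\bar u_j<\sqrt\vartheta\,t$, both $j$th summands are at most $Ar$ in modulus, again by \eqref{eq:bern}. If $\bar u_j\ge\sqrt\vartheta\,t$, then $\max(\bar w_j,\bar w_k)\ge\sqrt\vartheta\,m_k/2$ for all $k$ and all $\bm w\in Q(\vartheta)$. By Condition~\ref{c:smooth} and \eqref{eq:Q}, the oscillation of $\dot H_j$ on $Q(\vartheta)$ is then at most $A\min(\sqrt\vartheta,t/m_j)\le A\vartheta^{1/4}\sqrt{t/m_j}$. Thus the $j$th summands differ by at most
\[
A\frac t{m_j}\sqrt{\vartheta m_jL}+A\vartheta^{1/4}\sqrt{t/m_j}\,\sqrt{m_jL}+\frac{AL}{\sqrt n}\le Ar.\qedhere
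\]
\end{proof}

\subsection{Proof of Theorem~\ref{t:limit}}\label{ss:limit}

When only one edge $e\in E$ is involved, we omit the superscript $e$; in particular, $C$ then stands for $C^e$. Order the pairs $(W_i,Y_i)$ by the rank of $W_i$, and denote them by $(W_{(r)},Y_{[r]})$, $r=1,\dots,n$. Let $N(k,l)$ count the pairs whose two ranks are at most $k$ and $l$, and let $M_k(v)=\sum_{r\le k}\ind(Y_{[r]}\le v)$. For $1\le k<n$, put
\[
D_k=\max_{0\le l\le n}|N(k,l)-nC(k/n,l/n)|,\qquad\Delta_k=\sup_{0\le v\le1}|M_k(v)-nC(k/n,v)|.
\]
On the grid, reflecting a coordinate changes only the sign of $\hat C_n-C$. Hence
\begin{equation}\label{eq:edges}
n^{1/2-\omega}\,T^E_{n,\omega}=\max_{e\in E}\max_{1\le k<n}k^{-\omega}D_k^e.
\end{equation}
Finally, let $\xi_i=\dot C_1(W_i,Y_i)$. Since $\dot C_1(w,\cdot)$ is the continuous conditional c.d.f.\ of $Y_i$ given $W_i=w$, the variable $\xi_i$ is uniform and independent of $W_i$. From $w\,\partial p(w,v)/\partial w=\dot C_1(w,v)-p(w,v)$ we get
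\begin{equation}\label{eq:drift}
|\dot C_1(w,v)-p(t,v)|\le\kappa(\max(w,t))\,\{1+|\log(t/w)|\}.
\end{equation}

The following three lemmas hold under the assumptions of Theorem~\ref{t:limit}. The first removes the ranking along the edge. The other two treat large and small values of $k$.

\begin{lemma}\label{l:red}
With $\gamma=\delta/10$, we have $|D_k-\Delta_k|\le O_P(1)\sqrt k\,(k/n)^\gamma$, uniformly in $1\le k<n$.
\end{lemma}

\begin{lemma}\label{l:large}
(a) W.h.p., $\Delta_k\le A\sqrt{k\ell}$ for all $k\ge h$, and $\Delta_k\le A\sqrt{\eps k\ell}$ for all $k\ge n/h$.

(b) If $\kappa$ decays as in Theorem~\ref{t:limit}(i), $z_n>0$ and $2z_n^2-\ell-\log\ell\to y$, then
\[
\Prob\Bigl(\max_{e\in E}\max_{h\le k\le n/h}\Delta_k^e/\sqrt k\le z_n\Bigr)\to\exp(-2|E|e^{-y}).
\]
\end{lemma}

\begin{lemma}\label{l:small}
(a) Uniformly in $k\le h$, we have $\Delta_k/\sqrt k\le O_P(1)+A\sqrt{\log\log(e^2k)}$.

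(b) For every fixed $m$, $(\Delta_k^e)_{k\le m,\,e\in E}\weak(\Xi_k^e)_{k\le m,\,e\in E}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{t:limit}]
(i) By Lemmas~\ref{l:red}, \ref{l:large}(a) and \ref{l:small}(a), the indices $k\notin[h,n/h]$ contribute at most $A\sqrt{\eps\ell}$ to \eqref{eq:edges}, w.h.p. Choose $\eps$ with $A\sqrt\eps\le1/2$. This contribution is then below the relevant level $z_n\sim\sqrt{\ell/2}$. For the other indices, $|D_k-\Delta_k|/\sqrt k=O_P(h^{-\gamma})=o_P(\ell^{-1/2})$. A change of $z_n$ by $o(\ell^{-1/2})$ does not affect the limit in Lemma~\ref{l:large}(b), and the assertion follows.

(ii) Since $\max_{k<n}k^{1/2-\omega}(k/n)^\gamma\to0$, we may replace $D_k$ by $\Delta_k$ in \eqref{eq:edges}. By Lemma~\ref{l:large}(a), the indices $k\ge h$ contribute $O_P(h^{1/2-\omega}\sqrt\ell)=o_P(1)$. By Lemma~\ref{l:small}(a), the contribution of $m<k\le h$ tends to zero in probability as first $n\to\infty$ and then $m\to\infty$. Moreover, $k^{-\omega}\Xi_k\to0$ almost surely, by the Dvoretzky--Kiefer--Wolfowitz inequality. Now apply Lemma~\ref{l:small}(b).
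\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:red}]
We first show that $b=\dot C_2(t,v)$ satisfies
\begin{equation}\label{eq:C2}
b^2\bar v\le At^{1+2\gamma}\bar v^{2\gamma},\qquad t,v\in(0,1).
\end{equation}
By Condition~\ref{c:smooth}, $\dot C_2(t,\cdot)\ge b/2$ on the interval of length $b\bar v/(8K)$ that extends from $v$ towards the nearer endpoint of $[0,1]$. Hence
\[
b^2\bar v\le16K\,\Prob(W_0\le t,\ \bar Y_0\le\bar v)\le A\min\{\bar v,\max(t,\bar v)^{1+\delta}\}.
\]
If $\bar v\le t$, this is at most $A\bar v^{2\gamma}t^{(1+\delta)(1-2\gamma)}$, and $(1+\delta)(1-2\gamma)\ge1+2\gamma$. If $\bar v>t$, we also use $b\le2Kt/\bar v$ and obtain
\[
b^2\bar v\le A(t^2/\bar v)^{1/2+\gamma}\,\bar v^{(1+\delta)(1/2-\gamma)}\le At^{1+2\gamma}\bar v^{2\gamma}.
\]
This proves \eqref{eq:C2}. Integrate it, using $|x^\theta-y^\theta|\le|x-y|x^{\theta-1}$ for $\theta=1/2+\gamma$, to get
\begin{equation}\label{eq:holder}
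|C(t,v')-C(t,v)|\le At^{1/2+\gamma}\,|v'-v|/\bar v^{1/2-\gamma},\qquad v'\in[0,1].
\end{equation}

Let $G_n$ be the empirical c.d.f.\ of the $Y_i$. Under exponential mixing, $\sup_v\sqrt n|G_n(v)-v|/\bar v^{1/2-\gamma}=O_P(1)$; see \citet{SY96} and \citet[Proposition~4.4]{BBV17}. By \eqref{eq:holder},
\[
n|C(k/n,l/n)-C(k/n,v)|\le O_P(1)\sqrt k\,(k/n)^\gamma,
\]
uniformly over all $k$, $l$ and $v$ with $G_n(v-)\le l/n\le G_n(v)$. Given $l\ge1$, let $v$ be the $l$th smallest of the $Y_i$. Then $M_k(v-)\le N(k,l)\le M_k(v)$, which bounds $D_k-\Delta_k$. Given $v$, let $l=nG_n(v)$. Then $N(k,l)=M_k(v)$, which bounds $\Delta_k-D_k$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:large}]
We regard $\alpha_n$ as the empirical process of the triples $(W_i,Y_i,\xi_i)$. W.h.p., for all $t\in[h/(4n),1]$ and all boxes $B\subset[0,t]\times[0,1]^2$,
\begin{equation}\label{eq:osc}
\frac{|\alpha_n(B)|}{\sqrt t}\le
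\begin{cases}
A\sqrt\ell&\text{always},\\
A\sqrt{\eps\ell}&\text{if }t\ge1/(2h),\\
L^{-1/5}&\text{if }P(B)\le2t/L.
\end{cases}
\end{equation}
This follows from Lemma~\ref{l:osc}, applied at dyadic values of $t$. There are $O(L)$ such values for the first and third line, where we take $x=2\ell$, and $O(L^\eps)$ for the second line, where we take $x=2\eps\ell$.

(a) The first line of \eqref{eq:osc} implies that $|nW_{(k)}/k-1|\le A\sqrt{\ell/h}$ for all $k\ge h$. Put $t=W_{(k)}$. By the third line, at most $\sqrt{nt}\,L^{-1/5}$ of the $W_i$ equal $t$. Up to this error, $k=nP_n(W\le t)$ and $M_k(v)=nP_n(W\le t,Y\le v)$. By the mean value theorem,
\begin{multline}\label{eq:conc}
\{M_k(v)-nC(k/n,v)\}/\sqrt n\\
=\alpha_n(W\le t,Y\le v)-\dot C_1(w,v)\,\alpha_n(W\le t)+O(\sqrt t\,L^{-1/5})
\end{multline}
for some $w$ between $t$ and $k/n$. Part (a) now follows from \eqref{eq:osc}.

(b) Let $h\le k\le n/h$, so that $t=W_{(k)}\le2/h$. Given $W=w$, the events $\{Y\le v\}$ and $\{\xi\le\dot C_1(w,v)\}$ agree almost surely. The sets $\{W\le t,Y\le v\}$ and $\{W\le t,\xi\le p(t,v)\}$ therefore differ by two boxes, whose total $P$-measure is
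\[
\int_0^t|\dot C_1(w,v)-p(t,v)|\,\mathrm dw\le2\kappa(2/h)\,t,
\]
by \eqref{eq:drift}. Since $\log\log h=\eps\ell$, we have $\kappa(2/h)=o(\ell^{-2})$. Apply Lemma~\ref{l:osc} at the dyadic scales in $[h/(4n),4/h]$, with $x=2\ell$ and $\eta=\max\{2\kappa(2/h),\ell^{-3}\}$. It shows that $\alpha_n$ is $o_P(\sqrt{t/\ell})$ on these boxes, uniformly. By \eqref{eq:drift} and \eqref{eq:osc}, replacing $\dot C_1(w,v)$ by $p(t,v)$ in \eqref{eq:conc} also costs $o_P(\sqrt{t/\ell})$. Define the centered functions
\[
\phi^e_{t,p}=t^{-1/2}\,\ind(W^e\le t)\{\ind(\xi^e\le p)-p\}.
\]
As $p(t,\cdot)$ maps $[0,1]$ onto itself, we have shown that, uniformly in $h\le k\le n/h$,
\[
\Delta^e_k/\sqrt k=\sup_{0\le p\le1}|\alpha_n(\phi^e_{t,p})|+o_P(\ell^{-1/2}),\qquad t=W^e_{(k)}.
\]

By \eqref{eq:osc}, $\alpha_n(\phi^e_{t,p})$ changes by $O(L^{-1/5})$ when $\log t$ and $p$ change by at most $2/L$. The maximum over $k$ and $p$ may thus be replaced by the maximum over the deterministic set
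\[
\mathcal G=\bigl(\{e^{-i/L}:i\ge1\}\cap[h/n,1/h]\bigr)\times\{j/\lceil L\rceil:0\le j\le\lceil L\rceil\},
\]
which has $O(L^3)$ elements.

Let $(t,p),(t',p')\in\mathcal G$ with $t\le t'$. For the same edge and at lag zero, the covariance of $\phi^e_{t,p}$ and $\phi^e_{t',p'}$ equals $\sqrt{t/t'}\,\{\min(p,p')-pp'\}$. For different edges or at nonzero lags, Condition~\ref{c:joint} bounds the modulus of the covariance by
\[
(tt')^{-1/2}\min(t,Kt'^{1+\delta})\le At'^{\delta/2}\le Ah^{-\delta/2}.
\]
At lag $k$ it is also at most $4n\alpha(|k|)$. Using the latter bound for $|k|>L^2$, we see that these covariances add up to $O(L^2h^{-\delta/2})$.

Lemma~\ref{l:clt} now allows us to replace $\alpha_n(\phi^e_{t,p})$ by $\Gb^e(-\log t,p)$, where the $\Gb^e$ are independent copies of the field in Lemma~\ref{l:gumbel}. The increments of this field have variance at most $A(|s-s'|+|p-p'|)$. By Dudley's entropy bound, the maximum of $|\Gb^e|$ over the points from $\mathcal G$ differs by $O_P(\sqrt{\ell/L})$ from its supremum over $[\log h,\,L-\log h]\times[0,1]$. The first interval has length $L(1+o(1))$, and $4Lz_n^2e^{-2z_n^2}\to2e^{-y}$. Lemma~\ref{l:gumbel} completes the proof.
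\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:small}]
\emph{Reduction to independent observations.} Let $t_0=2h/n$, and divide the unit square into $n^6$ equal squares. Let $\chi_i$ be the label of the square containing $\bm U_i$ if $g_E(\bm U_i)\le t_0$, and let $\chi_i=0$ otherwise. The total variation distance between the law of $(\chi_1,\dots,\chi_n)$ and the product of its margins is at most
\[
\sum_{i=1}^n\sum_{z\ne0}\Exp\bigl|\Prob(\chi_i=z\mid\chi_1,\dots,\chi_{i-1})-\Prob(\chi_i=z)\bigr|.
\]
Each summand is the covariance of $\ind(\chi_i=z)$ with a function of $\chi_1,\dots,\chi_{i-1}$ that is bounded by $1$. Set the last $\lceil L^2\rceil$ arguments of this function to zero. The resulting covariance is at most $4\alpha(\lceil L^2\rceil)$. If $\Omega_i$ is the event that one of these arguments was nonzero, the error made is at most $2\,\Prob(\chi_i=z,\Omega_i)+2\,\Prob(\chi_i=z)\Prob(\Omega_i)$. By Condition~\ref{c:joint}, the total variation distance is thus at most
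\[
4n^7\alpha(\lceil L^2\rceil)+AnL^2t_0^{1+\delta}\to0.
\]
We can therefore couple the observations with an i.i.d.\ sample from $C$ so that, w.h.p., all $\chi_i$ agree. W.h.p., the i.i.d.\ sample has at least $h$ points within distance $3t_0/4$ of each edge, and no two points in the same row or column of squares. In that case the $\lfloor h\rfloor$ points nearest to any $e\in E$ have the same indices and the same order in both samples. The two versions of $\Delta^e_k$ then differ by at most $n^{-2}$ for all $k\le h$. From now on, the observations are i.i.d.

(a) At a grid point with distance $k/n$ from $e$, we have $ng\le k$ and $\lambda_n(g)\le\log\log(e^2k)$. The bound follows from Theorem~\ref{t:dkw} and Lemma~\ref{l:red}.

(b) By Condition~\ref{c:joint}, for fixed $c$ the probability that some observation lies within $c/n$ of two edges in $E$ tends to zero. Hence the point processes $\{(nW_i^e,\xi_i^e):i\le n\}$, $e\in E$, converge jointly to independent unit-rate Poisson processes on $[0,\infty)\times[0,1]$. In particular, the marks $\xi^e_{[r]}=\dot C_1^e(W^e_{(r)},Y^e_{[r]})$, $r\le m$, $e\in E$, converge to independent uniform variables, and $\log(nW^e_{(r)})=O_P(1)$. Since $p(k/n,\cdot)$ is a continuous c.d.f.,
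\[
\Delta_k=\sup_{0\le x\le1}\Bigl|\sum_{r\le k}\ind\{p(k/n,Y_{[r]})\le x\}-kx\Bigr|.
\]
This is a Lipschitz function of the $p(k/n,Y_{[r]})$. By \eqref{eq:drift} and Condition~\ref{c:flat}, these equal $\xi_{[r]}+o_P(1)$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:app}}

\begin{proof}[Proof of Corollary~\ref{cor:rank}]
Let
\[
\mu_n=\sum_{k,l=1}^nJ\bigl(\tfrac k{n+1},\tfrac l{n+1}\bigr)\,P\bigl((\tfrac{k-1}n,\tfrac kn]\times(\tfrac{l-1}n,\tfrac ln]\bigr),
\]
and let $Q_{kl}=(\frac k{n+1},\frac{k+1}{n+1}]\times(\frac l{n+1},\frac{l+1}{n+1}]$. The function $\hat C_n-C$ vanishes at the grid points on the boundary of the square, so summation by parts gives
\[
R_n(J)-\mu_n=\sum_{k,l=1}^{n-1}(\hat C_n-C)(k/n,l/n)\int_{Q_{kl}}\mathrm dJ.
\]
On $Q_{kl}$ we have $g\ge g(k/n,l/n)/2$. Hence $\sqrt n|R_n(J)-\mu_n|\le2T_{n,\omega}\|J\|_\omega$. Apply \eqref{eq:subg}, which also shows that $\Exp T_{n,\omega}\le A$.
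\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gof}]
Replacing $C$ by $\tilde C_n$ changes $D_k^e$ by $O_P(1)\sqrt k\,(k/n)^\gamma$, uniformly in $k$. So Lemma~\ref{l:red} remains true with some $\gamma>0$, which is all that the proof of Theorem~\ref{t:limit} needs.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:minimax}]
Let $1<b'<b$ and $C\in\mathcal C_n(b)$. Choose $\bm u$ with $|C-\Pi|(\bm u)\ge b'\sqrt{g(\bm u)\ell/(2n)}>0$. Since $|C-\Pi|\le g$, we have $ng(\bm u)\ge\ell/2$. The same inequality therefore holds at a nearest grid point $\bm u'$, with $b'-o(1)$ in place of $b'$. The test statistic is at least $\{b'-o(1)\}\sqrt{\ell/2}-|\hat\Cb_n(\bm u')|/\sqrt{g(\bm u')}$. By the last assertion of Theorem~\ref{t:dkw}, the subtracted term is $O_P(1)$, uniformly in $C$. As $z_n\sim\sqrt{\ell/2}$, the first claim follows.

For $b<1$, we use the standard mixture argument for multiscale problems; compare \citet{DS01}. Choose smooth functions $\varphi$, with compact support in $(0,\infty)$, and $\psi$ on $[0,1]$, such that
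\[
\varphi(1)=\psi(1/2)=1,\qquad\psi(0)=\psi(1)=0,\qquad c:=\frac{b^2}4\int\varphi'^2\int\psi'^2<1.
\]
This is possible because the infima of the two integrals are $1$ and $4$. Consider the $q\asymp L$ numbers $t_j=M^{-j}$ in $[n^{-1/2},n^{-1/4}]$, where $M$ is so large that the functions $\varphi(\cdot/t_j)$ have disjoint supports. Put
\[
C_j(u,v)=uv+b\sqrt{t_j\ell/(2n)}\,\varphi(u/t_j)\psi(v).
\]
The density of $C_j$ is $1+a_j$, where $\max_j\|a_j\|_\infty\to0$ and $n\int a_j^2=2c\ell$. Also, $u\,\partial^2C_j/\partial u^2$ and $\partial^2C_j/\partial v^2$ tend to zero uniformly. Evaluating at $(t_j,1/2)$, we see that $C_j\in\mathcal C_n(b)$ for large $n$.

Let $\Lambda_j$ be the likelihood ratio of the sample under $C_j$ against $\Pi$. Under $C_j$, the variable $\log\Lambda_j$ has mean $(c+o(1))\ell$ and variance $O(\ell)$. Fix $c'\in(c,1)$, and let $\tilde\Lambda_j=\Lambda_j\ind(\Lambda_j\le L^{c'})$. Then $\Exp_\Pi\tilde\Lambda_j\to1$ uniformly in $j$, and $\Exp_\Pi\tilde\Lambda_j^2\le L^{c'}$. For $j\ne k$, the supports are disjoint, so $\Exp_\Pi\tilde\Lambda_j\tilde\Lambda_k\le\Exp_\Pi\Lambda_j\Lambda_k=1$. It follows that $q^{-1}\sum_j\tilde\Lambda_j\to1$ in $L^2$, and hence that $q^{-1}\sum_j\Lambda_j\to1$ in $L^1$. Thus $q^{-1}\sum_j\Exp_{C_j}\phi_n-\Exp_\Pi\phi_n\to0$.
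\end{proof}

\section{Auxiliary results}\label{sec:aux}

In the first lemma, $P$ and $\alpha_n$ refer to the triples $(W_i,Y_i,\xi_i)$ of Section~\ref{ss:limit}.

\begin{lemma}\label{l:osc}
Under the assumptions of Theorem~\ref{t:limit}, let $t\in(0,1]$, $\eta\in[1/n,1]$ and $x\in[1,L]$. With probability at least $1-e^{-x}$, all boxes $B\subset[0,t]\times[0,1]^2$ with $P(B)\le\eta t$ satisfy
\[
|\alpha_n(B)|\le A\sqrt{t\,(\eta+\eta^{1/2}t^{\delta/4})\{x+\log(1/\eta)\}}+AL^4/\sqrt n.
\]
\end{lemma}

\begin{proof}
Let $B\subset[0,t]\times[0,1]^2$ be a Borel set with $P(B)\le\mu t$, where $\mu\le1$, and let $c_k$ be the autocovariances of its indicator. For $k\ge1$, we have $|c_k|\le\min\{\mu t,Kt^{1+\delta},\alpha(k)\}$. Taking the geometric mean with weights $1/2$, $1/2-\delta/8$ and $\delta/8$, we find
\[
v^2:=c_0+2\sum_{k\ge1}|c_k|\le At(\mu+\mu^{1/2}t^{\delta/4}).
\]
Theorem~2 of \citet{MPR09} states that a sum of $n$ centered, exponentially mixing variables, bounded by $1$ and with this value of $v^2$, exceeds $z$ in modulus with probability at most $2\exp[-z^2/\{A(nv^2+1+zL^2)\}]$. Thus, for $y\ge1$,
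\begin{equation}\label{eq:mpr}
\Prob\bigl\{|\alpha_n(B)|>A(v\sqrt y+yL^2/\sqrt n)\bigr\}\le e^{-y}.
\end{equation}

Given $W\le t$, each of the three coordinates has a continuous law. Using their quantiles, cover the boxes by at most $(A2^r/\eta)^6$ brackets $[B_r^-,B_r^+]$ inside $[0,t]\times[0,1]^2$ with $P(B_r^+\setminus B_r^-)\le2^{-r}\eta t$, for $r=0,\dots,R=\lceil\log_2n\rceil$. For a box $B$ as in the lemma and its brackets,
\begin{multline*}
|\alpha_n(B)|\le|\alpha_n(B_0^-)|+\sum_{r=1}^R\bigl\{|\alpha_n(B_r^-\setminus B_{r-1}^-)|+|\alpha_n(B_{r-1}^-\setminus B_r^-)|\bigr\}\\
+|\alpha_n(B_R^+\setminus B_R^-)|+n^{-1/2}.
\end{multline*}
At level $r$, at most $(A2^r/\eta)^{12}$ sets occur, each of probability at most $\min(1,2^{1-r})\eta t$. Apply \eqref{eq:mpr} to all of them with $y=A\{x+r+\log(1/\eta)\}=O(L)$, and sum over $r$.
\end{proof}

The next lemma is a multivariate use of the method of \citet{R95}.

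\begin{lemma}\label{l:clt}
Let $(\bm U_i)$ be stationary and exponentially mixing. Let $\phi_1,\dots,\phi_q$ be functions, depending on $n$, with $q\le L^A$, $|\phi_j|\le A\sqrt{n/h}$ and $P\phi_j^2\le A$. Put $\Sigma_{jj'}=\sum_{k\in\Z}\Cov\{\phi_j(\bm U_0),\phi_{j'}(\bm U_k)\}$. Let $\bm N$ be centered Gaussian with covariance matrix $\Gamma$, where $\max|\Gamma_{jj'}-\Sigma_{jj'}|=O(h^{-c})$ for some $c>0$. Then, uniformly in $z\ge0$,
\[
\Prob\bigl(\max\nolimits_j|\alpha_n(\phi_j)|\le z\bigr)\le\Prob\bigl(\max\nolimits_j|N_j|\le z+1/L\bigr)+o(1),
\]
and the same holds with the two maxima interchanged.
\end{lemma}

\begin{proof}
Let $F:\R^q\to[0,1]$ be a product of smooth cut-off functions that equals $1$ on $[-z,z]^q$ and vanishes outside $[-z-1/L,z+1/L]^q$, with partial derivatives up to order three bounded by $AL^3$. Let $\bm\zeta_i=n^{-1/2}(\phi_j(\bm U_i)-P\phi_j)_{j\le q}$ and $\bm S_i=\bm\zeta_1+\dots+\bm\zeta_i$. With $F_i(\bm x)=\Exp F(\bm x+\sqrt{1-i/n}\,\bm N)$, it suffices to show that
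\[
\Exp F(\bm S_n)-\Exp F(\bm N)=\sum_{i=1}^n\{\Exp F_i(\bm S_i)-\Exp F_{i-1}(\bm S_{i-1})\}\to0.
\]
Let $m=\lceil L^2\rceil$, so that $\sum_{k\ge m}\alpha(k)$ decays faster than every power of $n$. In particular, the entries of $\Sigma$ and $\Gamma$ are $O(L^2)$. The terms with $i\le2m$ contribute $O(L^A/\sqrt n)$.

For $i>2m$, write $\approx$ for equality up to $o(1/n)$, uniformly in $i$. By H\"older's inequality, any product of three coordinates of the $\bm\zeta_k$ has expected modulus at most $A/(n\sqrt h)$. This is still $o(1/n)$ after multiplication by a power of $L$. Taylor's formula therefore gives, with $\mathbb H=\nabla^2F_i(\bm S_{i-2m})$,
\begin{multline*}
\Exp\{F_i(\bm S_i)-F_i(\bm S_{i-1})\}\\
\approx\Exp\{\bm\zeta_i^\top\nabla F_i(\bm S_{i-m})\}+\sum_{k=1}^{m-1}\Exp(\bm\zeta_i^\top\mathbb H\,\bm\zeta_{i-k})+\tfrac12\Exp(\bm\zeta_i^\top\mathbb H\,\bm\zeta_i).
\end{multline*}
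Variables $X$ and $Y$ separated by a time gap $m$ satisfy $|\Cov(X,Y)|\le4\alpha(m)\|X\|_\infty\|Y\|_\infty$. Hence the first term is $\approx0$, and $\mathbb H$ may be replaced by $\Exp\mathbb H$ in the others. The right-hand side is thus $\approx\operatorname{tr}(\Sigma\,\Exp\mathbb H)/(2n)$. On the other hand, $F_{i-1}(\bm x)=\Exp F_i(\bm x+\bm N/\sqrt n)$, so that
\[
\Exp\{F_{i-1}(\bm S_{i-1})-F_i(\bm S_{i-1})\}\approx\operatorname{tr}(\Gamma\,\Exp\mathbb H)/(2n).
\]
The two traces differ by $O(L^Ah^{-c})=o(1)$.
\end{proof}

\begin{lemma}\label{l:gumbel}
Let $\Gb$ be a continuous centered Gaussian field on $\R\times[0,1]$ with
\[
\Cov\{\Gb(s,p),\Gb(s',p')\}=e^{-|s-s'|/2}\{\min(p,p')-pp'\}.
\]
If $S,z\to\infty$ and $4Sz^2e^{-2z^2}\to\nu\in(0,\infty)$, then $\Prob(\sup_{[0,S]\times[0,1]}|\Gb|\le z)\to e^{-\nu}$.
\end{lemma}

\begin{proof}
We use the following case of Theorem~2.2(i) and Remarks~2.3 and 2.4(a) in \citet{DHJ16}. Let $X$ be a continuous centered Gaussian field on $[0,S]\times[0,1]$, with $S$ fixed, that is H\"older continuous in mean square. Suppose that its standard deviation depends only on $p$, is maximal only at $p_0\in(0,1)$, and equals $1-b(p-p_0)^2(1+o(1))$ near $p_0$. Suppose that its correlation is below $1$ for $s\ne s'$ and equals $1-(a_1|s-s'|+a_2|p-p'|)(1+o(1))$, uniformly as $s-s'\to0$ and $p,p'\to p_0$. Then
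\[
\Prob(\sup X>x)\sim Sa_1a_2\sqrt{\pi/b}\;x^3\{1-\Phi(x)\},\qquad x\to\infty.
\]

For $X=2\Gb$ we have $p_0=1/2$, $b=2$, $a_1=1/2$ and $a_2=2$, so that $\Prob(\sup\Gb>z)\sim2Sz^2e^{-2z^2}$. All differences of two values of $\Gb$ have variance at most $1/2$. By Borell's inequality, the probability that both $\sup\Gb>z$ and $\inf\Gb<-z$ is at most $e^{-4z^2+O(z)}$. Hence, for fixed $S$,
\begin{equation}\label{eq:tail}
\Prob\Bigl(\sup_{[0,S]\times[0,1]}|\Gb|>z\Bigr)\sim4Sz^2e^{-2z^2}.
\end{equation}

Let $M_j$ be the supremum of $|\Gb|$ over $[j-1,j]\times[0,1]$, and let $\pi_z=\Prob(M_1>z)$. For Gaussian families, the maximal correlation equals that of linear functionals \citep{KR60}. The maximal correlation between the parts of $\Gb$ before time $0$ and after time $r$ is therefore $e^{-r/2}$. So the stationary sequence $(M_j)$ is strongly mixing, and
\[
\Prob(M_1>z,M_j>z)\le\pi_z^2+\pi_ze^{-(j-2)/2},\qquad j\ge2.
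\]
For each fixed $j\ge2$, this probability is $o(\pi_z)$, because the right-hand side of \eqref{eq:tail} is linear in $S$. As $S\pi_z\to\nu$, it follows that
\[
\limsup\ S\sum_{2\le j\le S/k}\Prob(M_1>z,M_j>z)\le\nu^2/k,\qquad k\ge1.
\]
Thus Leadbetter's conditions $D$ and $D'$ hold. Under these conditions, $S\pi_z\to\nu$ implies $\Prob(\max_{j\le S}M_j\le z)\to e^{-\nu}$ \citep[Theorem~3.4.1]{LLR83}.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Berghaus et~al.(2017)]{BBV17}
Berghaus, B., A. B\"ucher, and S. Volgushev (2017). Weak convergence of the empirical copula process with respect to weighted metrics. \emph{Bernoulli} 23, 743--772. arXiv:1411.5888.

\bibitem[Berghaus and Segers(2018)]{BS18}
Berghaus, B. and J. Segers (2018). Weak convergence of the weighted empirical beta copula process. \emph{J. Multivariate Anal.} 166, 266--281.

\bibitem[Bhattacharya(1974)]{B74}
Bhattacharya, P.~K. (1974). Convergence of sample paths of normalized sums of induced order statistics. \emph{Ann. Statist.} 2, 1034--1039.

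\bibitem[Bousquet(2002)]{B02}
Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. \emph{C. R. Math. Acad. Sci. Paris} 334, 495--500.

\bibitem[B\"ucher and Pakzad(2024)]{BP24}
B\"ucher, A. and C. Pakzad (2024). The empirical copula process in high dimensions: Stute's representation and applications. arXiv:2405.05597.

\bibitem[Can et~al.(2020)]{CEL20}
Can, S.~U., J.~H.~J. Einmahl, and R.~J.~A. Laeven (2020). Goodness-of-fit testing for copulas: a distribution-free approach. \emph{Bernoulli} 26, 3163--3190.

\bibitem[\'Cmiel and Ledwina(2019)]{CL19}
\'Cmiel, B. and T. Ledwina (2019). Validation of association. arXiv:1904.06519.

\bibitem[Darling and Erd\H{o}s(1956)]{DE56}
Darling, D.~A. and P. Erd\H{o}s (1956). A limit theorem for the maximum of normalized sums of independent random variables. \emph{Duke Math. J.} 23, 143--155.

\bibitem[D\k{e}bicki et~al.(2016)]{DHJ16}
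D\k{e}bicki, K., E. Hashorva, and L. Ji (2016). Extremes of a class of nonhomogeneous Gaussian random fields. \emph{Ann. Probab.} 44, 984--1012.

\bibitem[D\"umbgen and Spokoiny(2001)]{DS01}
D\"umbgen, L. and V.~G. Spokoiny (2001). Multiscale testing of qualitative hypotheses. \emph{Ann. Statist.} 29, 124--152.

\bibitem[Eicker(1979)]{E79}
Eicker, F. (1979). The asymptotic distribution of the suprema of the standardized empirical processes. \emph{Ann. Statist.} 7, 116--138.

\bibitem[Einmahl(1996)]{E96}
Einmahl, J.~H.~J. (1996). Extension to higher dimensions of the Jaeschke--Eicker result on the standardized empirical process. \emph{Comm. Statist. Theory Methods} 25, 813--822.

\bibitem[Fermanian(2005)]{F05}
Fermanian, J.-D. (2005). Goodness-of-fit tests for copulas. \emph{J. Multivariate Anal.} 95, 119--152.

\bibitem[Genest et~al.(2009)]{GRB09}
Genest, C., B. R\'emillard, and D. Beaudoin (2009). Goodness-of-fit tests for copulas: a review and a power study. \emph{Insurance Math. Econom.} 44, 199--213.

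\bibitem[Gin\'e and Koltchinskii(2006)]{GK06}
Gin\'e, E. and V. Koltchinskii (2006). Concentration inequalities and asymptotic results for ratio type empirical processes. \emph{Ann. Probab.} 34, 1143--1216.

\bibitem[Goix et~al.(2015)]{GSC15}
Goix, N., A. Sabourin, and S. Cl\'emen\c{c}on (2015). Learning the dependence structure of rare events: a non-asymptotic study. In \emph{Proceedings of the 28th Conference on Learning Theory}, 843--860.

\bibitem[Horv\'ath and Shao(2007)]{HS07}
Horv\'ath, L. and Q.-M. Shao (2007). Limit theorems for permutations of empirical processes with applications to change point analysis. \emph{Stochastic Process. Appl.} 117, 1870--1888.

\bibitem[Jaeschke(1979)]{J79}
Jaeschke, D. (1979). The asymptotic distribution of the supremum of the standardized empirical distribution function on subintervals. \emph{Ann. Statist.} 7, 108--115.

\bibitem[Kolmogorov and Rozanov(1960)]{KR60}
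Kolmogorov, A.~N. and Yu.~A. Rozanov (1960). On strong mixing conditions for stationary Gaussian processes. \emph{Theory Probab. Appl.} 5, 204--208.

\bibitem[Leadbetter et~al.(1983)]{LLR83}
Leadbetter, M.~R., G. Lindgren, and H. Rootz\'en (1983). \emph{Extremes and Related Properties of Random Sequences and Processes}. New York: Springer.

\bibitem[Ledford and Tawn(1996)]{LT96}
Ledford, A.~W. and J.~A. Tawn (1996). Statistics for near independence in multivariate extreme values. \emph{Biometrika} 83, 169--187.

\bibitem[Mason(1983)]{M83}
Mason, D.~M. (1983). The asymptotic distribution of weighted empirical distribution functions. \emph{Stochastic Process. Appl.} 15, 99--109.

\bibitem[Merlev\`ede et~al.(2009)]{MPR09}
Merlev\`ede, F., M. Peligrad, and E. Rio (2009). Bernstein inequality and moderate deviations under strong mixing conditions. In \emph{High Dimensional Probability V}, IMS Collections 5, 273--292.

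\bibitem[Kojadinovic and Stemikovskaya(2019)]{KS19}
Kojadinovic, I. and K. Stemikovskaya (2019). Subsampling (weighted smooth) empirical copula processes. \emph{J. Multivariate Anal.} 173, 704--723.

\bibitem[Rio(1995)]{R95}
Rio, E. (1995). About the Lindeberg method for strongly mixing sequences. \emph{ESAIM Probab. Statist.} 1, 35--61.

\bibitem[Segers(2012)]{S12}
Segers, J. (2012). Asymptotics of empirical copula processes under non-restrictive smoothness assumptions. \emph{Bernoulli} 18, 764--782.

\bibitem[Shao and Yu(1996)]{SY96}
Shao, Q.-M. and H. Yu (1996). Weak convergence for weighted empirical processes of dependent sequences. \emph{Ann. Probab.} 24, 2098--2127.

\bibitem[Shorack and Wellner(1986)]{SW86}
Shorack, G.~R. and J.~A. Wellner (1986). \emph{Empirical Processes with Applications to Statistics}. New York: Wiley.

\bibitem[van der Vaart and Wellner(1996)]{VW96}
van der Vaart, A.~W. and J.~A. Wellner (1996). \emph{Weak Convergence and Empirical Processes}. New York: Springer.

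\end{thebibliography}

\end{document}
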